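\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Exact gaps in the local fields of graded-response perceptrons\\ and the onset of local minima at the storage capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Replica calculations for perceptrons with a saturating response predict gaps in the distribution of the local fields, but they become unstable as soon as a gap appears. We study the exact ground states for Gaussian inputs, independent random outputs and spherical couplings. For smooth bounded cost functions satisfying a non-degeneracy condition, we prove that every local field of every ground state obeys the Maxwell construction up to a vanishing error. The replica parameter $x$ is replaced by any number below a susceptibility defined by the Hessian. Whenever this construction gives a gap, there are exponentially many local minima with arbitrarily small excess error per pattern, separated by barriers of order one. For the quadratic cost with a smooth sigmoid and no output tolerance, it follows that the storage capacity $\alpha_c$ is a sharp threshold. Below it every local minimum is global. In an interval directly above it there are gaps and exponentially many non-global minima. For the hyperbolic tangent at large gain $\gamma$ this interval extends at least to loadings of order $\gamma^{1/14}$.
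\end{abstract}

\section*{1. Introduction}

A sigmoidal neuron trained on the squared error is the smallest system to which backpropagation applies. Auer, Herbster and Warmuth \cite{AHW} designed training sets for which it has exponentially many local minima. To find out when this happens for typical training sets, one is led to the storage problem for random patterns. Its critical capacity $\alpha_c$ was computed by Boll\'e, K\"uhn and van Mourik \cite{BKM}.

Boll\'e and Erichsen \cite{BE} studied the region above $\alpha_c$ in the Gardner--Derrida ensemble \cite{GD}. In their replica-symmetric (RS) solution, the local field of a pattern minimizes a function of one variable. For a saturating response the minimizer can jump. A Maxwell construction then opens a gap in the distribution of the fields, which is infinitely wide at $\alpha_c$. They argued that couplings placing a pattern on different sides of the gap belong to disconnected solutions. Luo and Wong \cite{LW} found such gaps by the cavity method for learning from a noisy teacher. They associated them with sacrificed examples and a rough energy landscape.

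This picture has a weak point: a gap destabilizes the solution that predicts it \cite{Bouten}. One step of replica symmetry breaking (RSB) makes the gap narrower \cite{BE}, and for the error-counting cost the analysis of \cite{WS} indicates that no finite number of steps suffices. These calculations therefore do not decide whether the true ground state has a gap, nor what a gap implies.

Recent rigorous work leaves both points open, as far as we know. The proof of the RS formula for non-convex costs in \cite{VDRGK} assumes a weak convexity condition that excludes the Maxwell construction. The variational formula of \cite{OAI} gives the free energy of the spherical perceptron for any bounded continuous potential, but the free energy does not see individual patterns or local minima. The rigorous Kac--Rice results of \cite{MBB,MS} concern expected numbers of critical points, and so bound the typical number of minima only from above.

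In this paper we settle both points for smooth bounded costs under a non-degeneracy condition, without any ansatz for the overlaps. We show that the Maxwell construction survives RSB as a constraint on each pattern, once its parameter is read off from the Hessian. We then show that a gap obtained in this way forces exponentially many local minima. For the quadratic cost with a sigmoid, we prove that this happens directly above $\alpha_c$, whereas below $\alpha_c$ there are no non-global minima at all.

Section 2 defines the model and the susceptibility. Section 3 presents the two general theorems and the ideas behind them. Section 4 applies them to sigmoids, and in more detail to the hyperbolic tangent. Section 5 discusses the limits of the results. All proofs are in the appendix.

\section*{2. The model and its susceptibility}

There are $p=\lfloor\alpha N\rfloor$ independent patterns $(\xi^\mu,\zeta^\mu)$. The input $\xi^\mu$ is a standard Gaussian vector in $\RR^N$. The output $\zeta^\mu$ is independent of it and has a fixed law with compact support $Z\subset\RR$. Averages over this law are written $\langle\cdot\rangle$. The normalized couplings $w=J/\sqrt N$ lie on the unit sphere $S$. The local fields and the energy are
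\begin{equation}
h^\mu(w)=\xi^\mu\cdot w,\qquad E(w)=\sum_{\mu=1}^p V(h^\mu(w),\zeta^\mu).
\end{equation}
We put $E_0=\min_S E$ and $L(t)=\{w\in S:E(w)\le E_0+t\}$. A ground state is a point of $L(0)$. Primes on $V$ denote derivatives in $h$. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$, all other parameters being fixed.

We use two hypotheses.
\begin{itemize}
\item[(H1)] $0\le V\le B$ for some constant $B$, and $V,V',V'',V'''$ are bounded and continuous on $\RR\times Z$.
\item[(H2)] For some $f_0>0$, w.h.p.\ $\sum_\mu V'(h^\mu(w),\zeta^\mu)^2\ge f_0^2N$ for all $w\in S$.
\end{itemize}
The second says that the patterns cannot all be relaxed at once. For the graded-response perceptron we shall prove that it holds at every $\alpha>\alpha_c$.

Along a great circle passing through $w$ with velocity $\dot w$, the second derivative of $E$ is $N\dot w^{T}A(w)\dot w$, where
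\begin{equation}\label{A}
A(w)=\frac1N\sum_\mu V''(h^\mu,\zeta^\mu)\,\xi^\mu\xi^{\mu T}+\lambda(w)I,\qquad
\lambda(w)=-\frac1N\sum_\mu h^\mu V'(h^\mu,\zeta^\mu).
\end{equation}
For $\theta>0$ let $r_\theta(a)=1/\max(a,\theta)$ and $x_\theta(w)=N^{-1}\tr r_\theta(A(w))$. This is a regularized trace of the inverse Hessian. The \emph{susceptibility} of the low-lying states is the deterministic number
\begin{equation}
x_*=\sup\bigl\{x:\ \text{for some }\theta,\delta>0,\text{ w.h.p. } x_\theta(w)\ge x\text{ for all }w\in L(\delta N)\bigr\}.
\end{equation}
Under (H1) the matrices $A(w)$ are w.h.p.\ uniformly bounded, so $x_*\in(0,\infty]$. This number takes over the role of the parameter $x=\beta(1-q)$ of the replica theory.

In the RS theory the field of a pattern minimizes
\begin{equation}\label{F}
F(h,\zeta,x,t)=V(h,\zeta)+\frac{(h-t)^2}{2x}
\end{equation}
over $h$, for a Gaussian variable $t$. Let $\psi(h)=V(h,\zeta)+h^2/2x$, let $\psi^{**}$ be its convex envelope, and set
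\begin{equation}
\Gamma_x(h,\zeta)=\psi(h)-\psi^{**}(h)\in[0,B].
\end{equation}
Then $\Gamma_x(h,\zeta)=0$ exactly when $h$ minimizes (\ref{F}) for some $t$. The set where $\Gamma_x>0$ is the gap of the Maxwell construction.

\section*{3. Theory without a replica ansatz}

The first theorem says that placing a single field in the gap costs at least $\Gamma_x$, up to a vanishing error, however the couplings are arranged.

\begin{theorem}\label{T1}
Assume (H1) and (H2).

(a) Let $0<x<x_*$ and $b>0$. Then w.h.p., for all $w\in S$ and all $\mu\le p$,
\begin{equation}\label{main}
E(w)-E_0\ \ge\ \Gamma_x(h^\mu(w),\zeta^\mu)-b .
\end{equation}

(b) Let $R>0$ and let $U\subset Z$ be a Borel set of positive probability. There is $c>0$ such that w.h.p.\ every ground state has at least $cN$ patterns with $\zeta^\mu\in U$ and $h^\mu>R$, and at least $cN$ with $\zeta^\mu\in U$ and $h^\mu<-R$.
\end{theorem}

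The construction gives a gap for some $x<x_*$ precisely when
\begin{equation}\label{gap}
V''(h_0,\zeta_0)<-1/x_*\qquad\text{for some }(h_0,\zeta_0)\in\RR\times Z .
\end{equation}
In that case, by part (a), a fixed interval around $h_0$ contains the field of no pattern with output near $\zeta_0$, in any ground state. By part (b), both sides of this interval are occupied by a positive fraction of the patterns.

The second theorem turns the argument of \cite{BE} about disconnected solutions into a statement about the energy landscape.

\begin{theorem}\label{T2}
Assume (H1), (H2) and (\ref{gap}). There are $b,c,\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$, w.h.p.\ $E$ has at least $e^{c\delta N}$ local minima $w_k$ on $S$ such that
\begin{itemize}
\item[(i)] $E_0+c\delta^2N\le E(w_k)\le E_0+\delta N$;
\item[(ii)] $|w_k-w_l|^2\ge c\delta$ for $k\ne l$;
\item[(iii)] every continuous path from $w_k$ to another $w_l$, or to a point of lower energy, reaches an energy of at least $E(w_k)+2b$.
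\end{itemize}
\end{theorem}

Exponentially many of the values $E(w_k)$ fall in one interval of length $b$. So some sublevel set of $E$ has exponentially many connected components.

The cavity method \cite{LW} obtains (\ref{F}) by following one minimum while a pattern is added. This step fails under RSB, since the ground state may jump far away. We use instead that the whole set $L(\delta N)$ can be covered by $e^{O(\delta N/\rho^2)}$ balls of radius $\rho$. Each input is then typical for the Hessians at all low-lying states simultaneously. Its field can therefore be moved either way at the quadratic cost in (\ref{F}), and this gives (\ref{main}).

For Theorem \ref{T2} we add to the cost of each of many patterns a small step of random sign, located inside the gap. The gap persists, so no field of the new ground state lies on a step. The new ground state is therefore an exact local minimum of the \emph{original} energy. The random steps lower the minimum by an extensive amount, which is only possible if they select among exponentially many such minima.

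\section*{4. Results for specific input--output relations}

We now take the quadratic (adaline) cost of \cite{BE} with no output tolerance,
\begin{equation}
V(h,\zeta)=\bigl(g(\gamma h)-\zeta\bigr)^2,\qquad\gamma>0 .
\end{equation}
By a sigmoid we mean a bounded function $g$ with three bounded continuous derivatives and $g'>0$. We assume that $\zeta$ lies almost surely in the range of $g$, and that the field $h_\zeta=g^{-1}(\zeta)/\gamma$ satisfies $0<m=\langle h_\zeta^2\rangle<\infty$. Then (H1) holds. The critical capacity of \cite{BKM} is
\begin{equation}
\alpha_c=\frac1{1+m}<1 .
\end{equation}
For $\alpha_c<\alpha<1$ we put $d(\alpha)=\sqrt{\alpha m}-\sqrt{1-\alpha}$. This quantity is positive and of order $\alpha-\alpha_c$.

\subsection*{4.1. General sigmoid}

\begin{theorem}\label{T3}
Let $g$ be a sigmoid and $G=\sup g'$.

(a) If $\alpha<\alpha_c$, then w.h.p.\ $E_0=0$, every local minimum is global, and every non-empty sublevel set of $E$ is connected.

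(b) If $\alpha>\alpha_c$, then (H2) holds. If $\alpha_c<\alpha<1$, then
\begin{equation}\label{xlow}
x_*\ \ge\ \frac{1-\sqrt\alpha}{2\gamma^2G^2d(\alpha)} .
\end{equation}

(c) There is $\alpha_1>\alpha_c$ such that (\ref{gap}) holds for all $\alpha\in(\alpha_c,\alpha_1)$. At these loadings the local fields have a gap, and there are exponentially many non-global minima as in Theorem \ref{T2}.
\end{theorem}

Thus, for every sigmoid and every gain, local minima set in at the loading where perfect storage ends, and they do so in exponential number. Part (a) is elementary and resembles arguments for wide networks \cite{Ng}. The substance of the theorem is that (c) starts at the same point.

\subsection*{4.2. Hyperbolic tangent}

For $g=\tanh$ the region with a gap can be bounded explicitly. We can also confirm that the width of the gap diverges at $\alpha_c$.

\begin{theorem}\label{T4}
Let $g=\tanh$ and $\alpha>\alpha_c$.

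(a) Condition (\ref{gap}) holds if $\alpha<1$ and $3d(\alpha)<1-\sqrt\alpha$. It also holds if $\gamma\ge C_0\max(1,\alpha)^{14}$, where $C_0$ is an absolute constant.

(b) Suppose that $Z\subset(-1,1)$. There are $c,C>0$, depending only on $\gamma$ and the law of $\zeta$, such that the following holds when $\alpha-\alpha_c$ is small enough. W.h.p., in every ground state, every pattern satisfies
\begin{equation}\label{dich}
|h^\mu-h_{\zeta^\mu}|<C(\alpha-\alpha_c)^{1/2}\qquad\text{or}\qquad |h^\mu|>c\,(\alpha-\alpha_c)^{-1/2}.
\end{equation}
Each alternative occurs for a positive fraction of the patterns, which depends on $\alpha$.
\end{theorem}

Just above capacity, then, the optimal perceptron either stores a pattern almost exactly or leaves it deep in saturation, although the cost function is smooth. By part (a), at any fixed $\alpha>\alpha_c$ a large enough gain produces the landscape of Theorem \ref{T2}.

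\section*{5. Concluding remarks}

We have shown that the gaps found in \cite{BE} for the quadratic cost are a property of the exact ground states, directly above capacity and, for the hyperbolic tangent, at large gain. In these regions the space of couplings splits into exponentially many low-lying valleys.

The results have several limits. We bound $x_*$ from below but do not compute it, so we do not locate the exact gap line, and we do not claim that the fields fill all of $\{\Gamma_{x_*}=0\}$. The exponent $14$ has not been optimized. Hypothesis (H1) excludes the error-counting cost, the linear cost and the piecewise linear response. We do not determine which minimum gradient descent reaches. Finally, the question raised in \cite{BE} about the region where the RS solution is unstable without a gap remains open.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
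\section{Proofs}

Let $X$ be the $p\times N$ matrix with rows $\xi^\mu$. W.h.p.\ $\|X\|\le(1+\sqrt\alpha+o(1))\sqrt N$ and $|\xi^\mu|\le2\sqrt N$ for all $\mu$, and we use these bounds without comment. Constants $c,C>0$ do not depend on $N$ and may change from line to line. Minimizers and nets are chosen measurably. For $T\subset S$, the Gaussian width is $\omega(T)=\EE\sup_{w\in T}z\cdot w\le\sqrt N$, where $z$ is standard Gaussian.

We use the following standard facts \cite{BLM,Ver}.
\begin{itemize}
\item[(F1)] If $D$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\PP(D-\EE D>t)\le e^{-t^2/2\ell^2}$. Hence, for $T_1,\dots,T_k\subset S$,
\[
\EE\max_j\Bigl[\sup_{w\in T_j}z\cdot w-\omega(T_j)\Bigr]\le\sqrt{2\ln k}.
\]
Also $\EE|D-\EE D|\le\sqrt{\pi/2}\,\EE|\nabla D|$ (Maurey--Pisier \cite{Pis}).
\item[(F2)] Of two centred Gaussian processes, the one with larger $L^2$ increments has the larger expected supremum (Sudakov--Fernique). If a process $Y$ contains $k$ variables at mutual $L^2$ distance at least $\rho$, then $\rho\sqrt{\ln k}\le C\,\EE\sup Y$ (Sudakov).
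\item[(F3)] A function of $p$ independent variables which changes by at most $C$ when one of them is changed has variance at most $C^2p$. This applies to all minimal energies below, as functions of the patterns.
\item[(F4)] For a standard Gaussian $k\times N$ matrix $W$, a standard Gaussian $z\in\RR^k$ and a fixed $y\in\RR^k$, one has $\EE\min_{w\in S}|Ww-y|\ge\EE|z-y|-\sqrt N$ (Gordon \cite{Gor}).
\end{itemize}

In A.1--A.4 we assume (H1) and (H2). A \emph{step} is a function $\varphi(h,\zeta)=1_U(\zeta)\varphi_0(h)$, where $U$ has positive probability and $\varphi_0:\RR\to[0,1]$ is smooth, with $\varphi_0'$ of compact support. Given a step and $a\in\RR^p$, the tilted energy is
\begin{equation}
E^a(w)=E(w)+\sum_\mu a_\mu\varphi(h^\mu(w),\zeta^\mu).
\end{equation}
Let $f(w)\in\RR^p$ have entries $V'+a_\mu\varphi'$, evaluated at $(h^\mu(w),\zeta^\mu)$. By (H2) we can fix $s_0\in(0,1]$ such that w.h.p.\ $|f(w)|\ge f_0\sqrt N/2$ for all $w\in S$ and all $a\in[-s_0,s_0]^p$. Constants may depend on the step.

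\subsection{The width of the set of low-lying states}

The following proof perturbs the disorder, as is done in the study of near-maximizers of Gaussian fields \cite{DEZ}.

\begin{lemma}\label{L1}
For each deterministic $a\in[-s_0,s_0]^p$, w.h.p.
\[
\omega\bigl(\{E^a\le\min E^a+t\}\bigr)\le C\sqrt t\qquad\text{for all }t\ge N^{2/3}.
\]
The constant and the rate of convergence are uniform in $a$.
\end{lemma}

\begin{proof}
We drop the superscript $a$. The bound is trivial for $t\ge N$. By monotonicity it suffices to treat the $O(\ln N)$ values $t=2^jN^{2/3}\le N$.

Put $\eta=\sqrt{t/N}$. Let $W$ be an independent copy of $X$, and let $\tilde E$ be the energy built from $\sqrt{1-\eta^2}X+\eta W$ and the same outputs. Then $\min\tilde E$ has the same law as $E_0$. By (F3) and Chebyshev's inequality,
\[
\EE_W\min\tilde E\ge E_0-t
\]
outside an event of probability $O(N^{-1/3})$. So this holds w.h.p.\ for all our values of $t$. By Taylor's formula,
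\[
\tilde E(w)\le E(w)+\eta f(w)\cdot Ww+C\eta^2(N+\|W\|^2).
\]
Minimize over $w\in L(t)$ and average over $W$. Since $W$ is symmetric and $\EE\|W\|^2\le CN$, the process $Y_w=f(w)\cdot Ww$ satisfies
\begin{equation}\label{Y}
\EE_W\sup_{w\in L(t)}Y_w\le Ct/\eta=C\sqrt{tN}.
\end{equation}

Its squared increments are $\|f(w)w^T-f(w')w'^T\|_F^2$. Multiplying this matrix on the right by the projection onto $w'^\perp$ shows that
\begin{equation}\label{inc}
\EE_W(Y_w-Y_{w'})^2\ge|f(w)|^2\bigl(1-(w\cdot w')^2\bigr)\ge cN\,|w-w'|^2|w+w'|^2 .
\end{equation}
Take a maximal subset of $L(t)$ in which any two points satisfy $|w\pm w'|\ge1/2$ for both signs. By (\ref{Y}), (\ref{inc}) and Sudakov's inequality, it has at most $e^{Ct}$ points. Hence $L(t)$ is covered by $2e^{Ct}$ balls of radius $1/2$.

Within one ball, $|w+w'|^2\ge3$. By (\ref{Y}), (\ref{inc}) and the Sudakov--Fernique inequality, the part of $L(t)$ in each ball has width at most $C\sqrt t$. Fact (F1) bounds the width of the union.
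\end{proof}

\subsection{The Maxwell construction}

Call a smooth function $\Pi$ on $S$ \emph{$\varepsilon$-small} if $|\Pi|\le\varepsilon N$ and its second derivative along every great circle of unit speed is at most $\varepsilon N$. Theorem \ref{T1}(a) is the case $\Pi=0$ of the next lemma.

\begin{lemma}\label{L2}
Let $0<x<x_*$ and $b>0$. There is $\varepsilon>0$ such that w.h.p., simultaneously for all $\varepsilon$-small $\Pi$, all $w\in S$ and all $\mu$,
\begin{equation}\label{rob}
(E+\Pi)(w)-\min(E+\Pi)\ge\Gamma_x(h^\mu(w),\zeta^\mu)-b .
\end{equation}
\end{lemma}

\begin{proof}
Fix $x_1>x$ and $\theta,\delta_1>0$ such that w.h.p.\ $x_\theta\ge x_1$ on $L(\delta_1N)$. We shall choose, in this order, a small $\kappa<(x_1-x)/2$, a large $M\ge1$, $\rho=\kappa/M^2$, a small $\delta\le\min(\kappa,\delta_1/2)$, and $\varepsilon=\delta/4$. The constants $C$ may depend on $x$ and $\theta$, but not on these five parameters.

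\emph{A net that does not depend on the pattern.} Let $E_\mu$, $A_\mu$ and $X_\mu$ be defined with pattern $\mu$ omitted, and let $L_\mu=\{E_\mu\le\min E_\mu+\delta N\}$. Since $0\le E-E_\mu\le B$, for large $N$ we have
\[
L(\delta N/2+B)\subset L_\mu\subset L(2\delta N).
\]
Let $\mathcal N_\mu$ be a maximal $\rho$-separated subset of $L_\mu$, chosen as a function of the other patterns. By Lemma \ref{L1} and (F2), w.h.p.\ $|\mathcal N_\mu|\le e^{C\delta N/\rho^2}$ for all $\mu$.

For $w'\in\mathcal N_\mu$ write $\xi=\xi^\mu$ and put
\[
Q=r_\theta(A_\mu(w')),\qquad v=Q\xi/\sqrt N,\qquad x'=\xi\cdot v/\sqrt N=\xi^TQ\xi/N .
\]
The matrix $Q$ is positive, independent of $\xi$, and of norm at most $1/\theta$. Condition on the other patterns and suppose that $\|X_\mu\|\le C\sqrt N$. We claim that, with probability at least $1-e^{-c(\kappa)N}$,
\begin{equation}\label{typ}
x'\ge N^{-1}\tr Q-\kappa,\qquad|v\cdot w'|\le\kappa,\qquad\sum_{\nu\ne\mu}\bigl(|\xi^\nu\cdot v|-M\bigr)_+^2\le\kappa N .
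\end{equation}
The first two bounds follow from (F1), applied to $|Q^{1/2}\xi|$ and to $v\cdot w'$. For the third, each $\xi^\nu\cdot v$ is a centred Gaussian of variance at most $C$. So for $M=M(\kappa)$ large, the square root of the sum has mean at most $\sqrt{\kappa N}/2$. It is also $C$-Lipschitz in $\xi$, and (F1) applies.

Choose $\delta$ with $C\delta/\rho^2<c(\kappa)/2$. A union bound shows that w.h.p.\ (\ref{typ}) holds for all $\mu$ and all $w'\in\mathcal N_\mu$.

The matrix $A(w')-A_\mu(w')$ is the sum of a bounded matrix of rank one and $O(N^{-1/2})I$. Its trace norm is $O(\sqrt N)$ and $r_\theta$ is Lipschitz. Thus $N^{-1}\tr Q\ge x_1-o(1)$, and so $x'\ge x$. Also $x/2\le|v|\le2/\theta$. The rest of the proof is deterministic.

\emph{Moving one field.} Fix $\Pi$, $w$ and $\mu$, and put $h=h^\mu(w)$. As $\Gamma_x\le B$, we may assume that the left side of (\ref{rob}) is at most $B$. Then $w\in L(2\varepsilon N+B)\subset L_\mu$. Pick $w'\in\mathcal N_\mu$ with $|w-w'|\le\rho$. By (\ref{typ}), $|v\cdot w|\le C\kappa$.

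Let $w(t)$ be the great circle with $w(0)=w$ and $\dot w(0)=(v-(v\cdot w)w)/\sqrt N$. For $|t|\le2\sqrt{2B/x}$ and $N$ large,
\begin{equation}\label{move}
|w(t)-w'|\le2\rho,\qquad|\sqrt N\dot w(t)-v|\le C\kappa,\qquad|h^\mu(w(t))-h-tx'|\le C\kappa .
\end{equation}
The last bound uses $w(t)=w+t\dot w(0)+O(1/N)$ and $|\xi|\le2\sqrt N$.

Let $d_\nu$ be the difference between the values of $V''(h^\nu,\zeta^\nu)$ at $w(t)$ and at $w'$. Then $|d_\nu|\le C$ and $\sum_\nu|d_\nu|\le C\rho N$. By the third bound in (\ref{typ}),
\[
\frac1N\sum_{\nu\ne\mu}|d_\nu|(\xi^\nu\cdot v)^2\le CM^2\rho+C\kappa\le C\kappa .
\]
The multiplier $\lambda$ in (\ref{A}), with pattern $\mu$ omitted, is $C$-Lipschitz on $S$. Finally, $a\,r_\theta(a)^2\le r_\theta(a)$ for every real $a$, so $v^TA_\mu(w')v\le x'$. Together with (\ref{move}) and the smallness of $\Pi$, these estimates give
\begin{equation}\label{second}
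\frac{d^2}{dt^2}(E_\mu+\Pi)(w(t))\le x'+C\kappa .
\end{equation}

\emph{Comparison with the convex envelope.} There are displacements $\Delta_-\le0\le\Delta_+$ and weights $\pi_\pm\ge0$, with $\pi_++\pi_-=1$ and $\sum\pi_\pm\Delta_\pm=0$, such that
\begin{equation}\label{env}
\sum\pi_\pm\Bigl[V(h+\Delta_\pm,\zeta^\mu)+\frac{\Delta_\pm^2}{2x}\Bigr]=V(h,\zeta^\mu)-\Gamma_x(h,\zeta^\mu).
\end{equation}
The points $h+\Delta_\pm$ minimize (\ref{F}) for a common value of its last argument, and both lie within $\sqrt{2xB}$ of that value. Hence $|\Delta_\pm|\le2\sqrt{2xB}$, and (\ref{move}) and (\ref{second}) apply up to $t_\pm=\Delta_\pm/x'$.

Average $E+\Pi$ over the two points $w(t_\pm)$ with weights $\pi_\pm$. The first-order terms of $E_\mu+\Pi$ cancel, and we get
\[
\min(E+\Pi)\le(E_\mu+\Pi)(w)+\sum\pi_\pm\Bigl[V(h+\Delta_\pm,\zeta^\mu)+\frac{\Delta_\pm^2}{2x'}\Bigr]+C\kappa .
\]
Now use $x'\ge x$ and (\ref{env}), and take $C\kappa\le b$.
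\end{proof}

\subsection{Both sides of a gap are occupied}

We add a weak external field, which will be removed afterwards. Let $K=1+\sup|V'|+\sup|\varphi'|$, $\eta\in(0,1]$ and $\Lambda^2=\eta N$. Take $u_0\sim\mathcal N(0,(\Lambda^2-2K^2)I)$ and $z\sim\mathcal N(0,I)$, independent of each other and of the patterns. Put
\begin{equation}\label{H}
u=u_0+Kz,\qquad H^a(w)=E^a(w)-u\cdot w .
\end{equation}
Then
\begin{equation}\label{remove}
\EE|\min H^a-\min E^a|\le\EE|u|\le\sqrt\eta\,N .
\end{equation}

\begin{lemma}\label{L3}
For each $R>0$ there is $c_1>0$, independent of $\eta$, with the following property for $N\ge N_0(\eta)$. Fix $\mu$ and $a_\nu\in[-s_0,s_0]$ for $\nu\ne\mu$. There is an event $\Omega_\mu$ of probability at least $1/2$, determined by $u_0$ and the other patterns, on which each of the following has probability at least $c_1$ with respect to $(z,\xi^\mu)$, whatever the value of $\zeta^\mu$:
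\begin{itemize}
\item for all $a_\mu\in[-s_0,s_0]$, every minimizer of $H^a$ has $h^\mu\le-R$;
\item for all $a_\mu\in[-s_0,s_0]$, every minimizer of $H^a$ has $h^\mu\ge R$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\xi=\xi^\mu$, and let $E^a_\mu$ be the tilted energy without pattern $\mu$. For $v\in\RR^N$ let $\mathcal M(v)=\min_w[E^a_\mu(w)-v\cdot w]$, attained at $w(v)$. The vectors $y=(\xi+z)/\sqrt2$ and $y'=(\xi-z)/\sqrt2$ are independent and standard. From now on
\[
v=u+K\xi=u_0+\sqrt2Ky\sim\mathcal N(0,\Lambda^2I).
\]

\emph{Comparison with a constant force.} Let $\tilde V=V+a_\mu\varphi$ at the output $\zeta^\mu$. Let $h$ be the field of pattern $\mu$ at a minimizer of $H^a$, and let $h^+=\xi\cdot w(v)$. Test each of the two minimization problems on the minimizer of the other and add the inequalities. This gives $\tilde V(h)+Kh\le\tilde V(h^+)+Kh^+$. Since $|\tilde V'|<K$, it follows that
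\begin{equation}\label{cmp}
h\le h^+=\bigl(y\cdot w(v)+y'\cdot w(v)\bigr)/\sqrt2 .
\end{equation}
Given $y$, $u_0$ and the other patterns, $y'\cdot w(v)$ is a standard normal variable. It remains to bound $y\cdot w(v)$.

\emph{The response is bounded.} We have $\mathcal M(2v)\le\mathcal M(v)-v\cdot w(v)$ and $\EE_v\mathcal M(v)\le\mathcal M(0)$. Hence
\begin{equation}\label{resp}
\EE_v\,v\cdot w(v)\le\EE_v\max_w\bigl[2v\cdot w-(E^a_\mu(w)-\mathcal M(0))\bigr].
\end{equation}
The sets $T_k=\{E^a_\mu\le\mathcal M(0)+k\Lambda^2\}$ with $1\le k\le C/\eta$ exhaust $S$. One pattern changes the energy by a bounded amount, so Lemma \ref{L1} gives $\omega(T_k)\le C\sqrt k\,\Lambda$ for all $k$, w.h.p. Splitting $S$ into the shells $T_k\setminus T_{k-1}$, with $T_0=\emptyset$, and using (F1), we bound (\ref{resp}) by
\[
\max_k\bigl[2C\sqrt k-(k-1)\bigr]\Lambda^2+2\Lambda\sqrt{2\ln(C/\eta)} .
\]
On the exceptional event, (\ref{resp}) is at most $2\Lambda\sqrt N=2\Lambda^2/\sqrt\eta$. Thus $\EE\,v\cdot w(v)\le C\Lambda^2$ for $N\ge N_0(\eta)$, with $C$ independent of $\eta$.

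Put $Y=y\cdot(w(v)-w(u_0))$. Comparing the minimization problems for $v$ and $u_0$ shows that $Y\ge0$. Since $\EE[y\mid v]=\sqrt2Kv/\Lambda^2$, and $y$ is independent of $w(u_0)$,
\[
\EE Y=\sqrt2K\Lambda^{-2}\,\EE\,v\cdot w(v)\le C_2
\]
for a constant $C_2$ independent of $\eta$.

Let $\Omega_\mu$ be the event $\EE_yY\le2C_2$. By Markov's inequality it has probability at least $1/2$. On it, each of the events $Y\le8C_2$ and $y\cdot w(u_0)\le1$ has conditional probability at least $3/4$. By (\ref{cmp}), the first assertion holds with
\[
c_1=\tfrac12\,\PP\bigl(\mathcal N(0,1)\le-\sqrt2R-8C_2-1\bigr).
\]
For the second assertion, replace $\xi$ by $-\xi$ and $\tilde V(h)$ by $\tilde V(-h)$. This does not change $\Omega_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(b)]
Take a step with $\varphi_0=0$ for $h\le R$ and $\varphi_0=1$ for $h\ge R+1$. Put $a=(s_0,\dots,s_0)$. By Lemma \ref{L3}, a minimizer of $H^a$ satisfies $\EE\sum_\mu\varphi(h^\mu,\zeta^\mu)\ge cN$, with $c$ independent of $\eta$. Evaluating $H^0$ at this minimizer gives
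\[
\EE\min H^a\ge\EE\min H^0+cs_0N.
\]
Choose $\eta$ small. By (\ref{remove}) and (F3), w.h.p.\ $\min E^a\ge E_0+cs_0N/2$. Evaluating $E^a$ at any ground state of $E$ now gives $\sum_\mu\varphi(h^\mu,\zeta^\mu)\ge cN/2$ at that ground state. The fields below $-R$ are treated in the same way.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Choose $x<x_*$ with $V''(h_0,\zeta_0)<-1/x$. Then $\Gamma_x(h_0,\zeta_0)>0$. The function $\Gamma_x$ is a supremum of continuous functions, one for each choice of $\Delta_\pm$ and $\pi_\pm$, so it is lower semicontinuous. Hence there are $r,b>0$ and a neighbourhood $U$ of $\zeta_0$ in $Z$ such that
\begin{equation}\label{3b}
\Gamma_x(h,\zeta)\ge3b\qquad\text{for }h\in I_0=[h_0-r,h_0+r],\ \zeta\in U .
\end{equation}
Take a step with this $U$, with $\varphi_0=0$ for $h\le h_0-r$ and $\varphi_0=1$ for $h\ge h_0+r$.

Let $\varepsilon$ be given by Lemma \ref{L2}. Along a great circle of unit speed, the second derivative of $E^a-E$ is at most $C\max_\mu|a_\mu|\,N$. Also $|u|\le2\sqrt\eta N$ w.h.p. So we can fix $s\in(0,s_0/2]$ such that, for every small enough $\eta$, the following event $\mathcal G$ has high probability: the conclusion of Lemma \ref{L2} holds, and $E^a-E$ and $H^a-E$ are $\varepsilon$-small for all $a\in[-2s,2s]^p$. By (\ref{rob}) and (\ref{3b}), on $\mathcal G$ no minimizer of these energies has a pattern with $\zeta^\mu\in U$ and $h^\mu\in I_0$.

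The number $s$ is now fixed, and the constants below depend on neither $\delta$ nor $\eta$. Put $\delta_0=s\alpha$ and $n=\lfloor\delta N/2s\rfloor\le p$. Let $\tau$ be uniform on $\{-1,1\}^n$, extended by zeros to $\RR^p$. Define
\[
\sigma(w)=\bigl(\varphi(h^\mu(w),\zeta^\mu)\bigr)_{\mu\le n}.
\]
On $\mathcal G$, this vector belongs to $\{0,1\}^n$ at all the minimizers just mentioned.

\medskip
\emph{Random steps lower the minimum.} Fix $\mu\le n$ and the signs $\tau_\nu$ for $\nu\ne\mu$. Let $\mathcal F_\pm$ be the minimum of $H^{s\tau}$ for $\tau_\mu=\pm1$, and let $\sigma^\pm$ be the value of $\sigma_\mu$ at the corresponding minimizer. Put $D=(\mathcal F_+-\mathcal F_-)/2s$. Testing each problem on the minimizer of the other gives
\[
0\le\sigma^+\le D\le\sigma^-\le1 .
\]
On $\mathcal G$, the event $0<D<1$ therefore forces $\sigma^+=0$ and $\sigma^-=1$. Hence
\begin{equation}\label{flip}
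\EE(\sigma^--\sigma^+)\ge\PP(0<D<1)-\PP(\mathcal G^c).
\end{equation}

Apply Lemma \ref{L3} with $R>|h_0|+r$. Condition on $u_0$, the other patterns and $\zeta^\mu$, and suppose that $\Omega_\mu$ occurs and $\zeta^\mu\in U$. Then $D$ takes each of the values $0$ and $1$ with probability at least $c_1$, so its mean absolute deviation is at least $c_1$. As a function of $(z,\xi^\mu)$, it is $(2K/s)$-Lipschitz, and its gradient vanishes almost everywhere on $\{D=0\}\cup\{D=1\}$. By the last inequality in (F1), the conditional probability of $0<D<1$ is at least $c$.

Together with (\ref{flip}), this shows that a minimizer of $H^{s\tau}$ satisfies $\EE\,\tau\cdot\sigma\le-cn$ for large $N$. Evaluate $H^{2s\tau}$ at this minimizer, and note that $\EE_\tau\min H^{s\tau}\le\min H^0$. We obtain
\[
\EE\min H^{2s\tau}\le\EE\min H^0-csn .
\]
Now choose $\eta$ so small, depending on $\delta$, that the errors (\ref{remove}) add up to less than half of this gain. By (F3) there is $c_2>0$ such that w.h.p.
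\begin{equation}\label{gain}
\EE_\tau\min E^{2s\tau}\le E_0-4sc_2n .
\end{equation}

\medskip
\emph{Counting.} Fix patterns for which (\ref{gain}) and the statements of $\mathcal G$ about the energies $E^a$ hold. For every $\tau$ let $w^\tau$ minimize $E^{2s\tau}$, and let $\Sigma\subset\{0,1\}^n$ be the set of the vectors $\sigma(w^\tau)$. Since $\min E^{2s\tau}\ge E_0+2s\,\tau\cdot\sigma(w^\tau)$, inequality (\ref{gain}) gives
\[
\EE_\tau\max_{\sigma\in\Sigma}(-\tau\cdot\sigma)\ge2c_2n.
\]
Let $\Sigma'$ be a maximal subset of $\Sigma$ with mutual Hamming distances larger than $c_2n$. Then, by the usual maximal inequality for sums of random signs,
\[
c_2n\le\EE_\tau\max_{\sigma\in\Sigma'}(-\tau\cdot\sigma)\le\sqrt{2n\ln|\Sigma'|}.
\]
So $|\Sigma'|\ge e^{c_2^2n/2}$. Keep one point $w^\tau$ for each element of $\Sigma'$.

Comparing $w^\tau$ with a ground state of $E$ gives $E(w^\tau)\le E_0+2sn\le E_0+\delta N$. For two of the chosen points, more than $c_2n$ fields differ by at least $2r$. Hence $\|X\|^2|w-w'|^2\ge4r^2c_2n$, which is (ii). By (ii), Lemma \ref{L1} and (F2), w.h.p.\ at most $e^{Cc_3\delta N}$ of these points lie in $L(c_3\delta^2N)$. For a small constant $c_3$ this is at most $|\Sigma'|^{1/2}$. Discarding them gives (i).

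\medskip
\emph{Barriers.} Fix one of the points $w^\tau$. Let $O$ be the open set of all $w\in S$ such that, for each $\mu\le n$ with $\zeta^\mu\in U$, the field $h^\mu(w)$ lies outside $I_0$ and on the same side of it as $h^\mu(w^\tau)$. Then $w^\tau\in O$, and $E^{2s\tau}-E$ is constant on the closure of $O$. So $w^\tau$ minimizes $E$ on $O$, and is a local minimum of $E$.

At a boundary point $w$ of $O$, one of these fields lies in $I_0$. By (\ref{rob}) and (\ref{3b}),
\[
E(w)-E(w^\tau)=E^{2s\tau}(w)-\min E^{2s\tau}\ge2b .
\]
The other chosen points, and all points of lower energy, lie outside $O$. This proves (iii). \qed

\subsection{Proof of Theorem \ref{T3}}

Let $\bar h=(h_{\zeta^\mu})_{\mu\le p}$, so that $|\bar h|^2/N\to\alpha m$ in probability. For $\alpha<1$, the solution of $Xw=\bar h$ with the smallest norm is $w_*=X^T(XX^T)^{-1}\bar h$. Its squared norm $\bar h^T(XX^T)^{-1}\bar h$ is distributed as $|\bar h|^2$ divided by an independent $\chi^2$ variable with $N-p+1$ degrees of freedom. Hence, in probability,
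\begin{equation}\label{norm}
|w_*|^2\to\frac{\alpha m}{1-\alpha}.
\end{equation}

(a) For $\alpha<\alpha_c$, w.h.p.\ $|w_*|<1$. The set $\{E=0\}$ is then a sphere of dimension $N-p-1$, and is connected. Write any $w\in S$ as $w_\parallel+\sqrt{1-|w_\parallel|^2}\,e$, with $w_\parallel$ in the row space of $X$ and $e$ a unit vector in its kernel. Replace $w_\parallel$ in this expression by $(1-t)w_\parallel+tw_*$, for $0\le t\le1$. Along this path on $S$ the fields move linearly to $\bar h$. Since $g$ is strictly increasing, $E$ decreases strictly to zero, unless it was zero already. All the claims follow.

(b) Let $\alpha(1+m)>1$. By the law of large numbers and the integrability of $h_\zeta^2$, there is $c_4>0$ with the following property for all small $\varepsilon$: w.h.p.\ every set $T$ of at least $(1-\varepsilon)p$ patterns satisfies $|T|+|\bar h_T|^2\ge(1+3c_4)^2N$. Condition on such outputs. By (F4) and $\EE|z-\bar h_T|\ge(|T|+|\bar h_T|^2-1)^{1/2}$, the minimum of $|X_Tw-\bar h_T|$ over $S$ has mean at least $2c_4\sqrt N$. By (F1),
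\begin{equation}\label{infeas}
\min_{w\in S}|X_Tw-\bar h_T|\ge c_4\sqrt N
\end{equation}
with probability at least $1-e^{-c_4^2N/2}$. For small $\varepsilon$ there are at most $e^{c_4^2N/4}$ sets $T$, so w.h.p.\ (\ref{infeas}) holds for all of them.

Choose $R$ so large that w.h.p., for every $w$, at most $\varepsilon p/2$ patterns have $|h^\mu|>R$ or $|\bar h^\mu|>R$. This is possible because $|Xw|^2+|\bar h|^2\le CN$. Among the other patterns, at least $\varepsilon p/2$ satisfy $|h^\mu-\bar h^\mu|\ge c_4/(2\sqrt\alpha)$, since otherwise (\ref{infeas}) would fail. For these patterns $|V'|$ is bounded below by a positive constant, by compactness and $g'>0$. This is (H2).

Now let $\alpha_c<\alpha<1$. We have $V(h,\zeta)\le\gamma^2G^2(h-h_\zeta)^2$. Testing $E$ on $w_*/|w_*|$ and using (\ref{norm}) gives, w.h.p.,
\[
E_0/N\le\gamma^2G^2d(\alpha)^2+o(1).
\]
Since $V'^2\le4\gamma^2G^2V$, on $L(\delta N)$ we have
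\[
|\lambda(w)|\le\frac{2\gamma G\|X\|\sqrt{E(w)}}N\le2\gamma G(1+\sqrt\alpha)\sqrt{\gamma^2G^2d(\alpha)^2+\delta}+o(1).
\]
On the kernel of $X$, which has dimension $N-p$, the matrix $A(w)$ acts as multiplication by $\lambda(w)$. So $x_\theta(w)\ge(1-\alpha)/\max(\lambda(w),\theta)$. Taking $\theta$ and $\delta$ small gives (\ref{xlow}).

(c) The function $V(\cdot,\zeta)$ is bounded and not constant, so $V''$ is negative somewhere. By (\ref{xlow}), $x_*\to\infty$ as $\alpha\downarrow\alpha_c$. Hence (\ref{gap}) holds for $\alpha$ close to $\alpha_c$. \qed

\subsection{Proof of Theorem \ref{T4}}

With $T=\tanh\gamma h$ we have
\[
V'=2\gamma(T-\zeta)(1-T^2),\qquad V''=2\gamma^2(1-T^2)(1-3T^2+2\zeta T).
\]
Since $|\zeta|\le1$, it follows that
\begin{equation}\label{tanh}
|hV'|\le2,\qquad V''\le\tfrac83\gamma^2(1-T^2),\qquad\min_hV''\le-\tfrac23\gamma^2 .
\end{equation}
For the last bound take $T^2=2/3$ and $\zeta T\le0$. Thus (\ref{gap}) holds whenever $x_*>3/(2\gamma^2)$.

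(a) The first criterion follows from (\ref{xlow}) with $G=1$. For the second we show that $x_*\ge2/\gamma^2$. Put
\[
\bar\alpha=\max(1,\alpha),\qquad\rho=\frac{5+\frac12\ln\bar\alpha}{\gamma},\qquad k=\lceil9N/8\rceil,
\]
and let $I(w)=\{\mu:|h^\mu(w)|\le\rho\}$. The hypothesis on $\gamma$ gives $\rho\le5/(C_0\bar\alpha^{13})$.

Outside $I(w)$ we have $1-T^2\le4e^{-10}/\bar\alpha$. Moreover $\|X\|^2\le9\bar\alpha N$, and $\lambda\le2\alpha\le\gamma^2/80$ if $C_0$ is large. Since $96e^{-10}<1/80$, (\ref{tanh}) gives the matrix inequality
\begin{equation}\label{Aup}
A(w)\le\gamma^2\Bigl(\frac83W_{I(w)}+\frac1{40}\Bigr),\qquad W_I=\frac1N\sum_{\mu\in I}\xi^\mu\xi^{\mu T}.
\end{equation}

We claim that w.h.p.\ $|I(w)|\le k$ for all $w$. We may assume $p>k$, so $\alpha>1$. Take a $\rho/(3\sqrt\alpha)$-net of $S$ with at most $(9\sqrt\alpha/\rho)^N$ points. If the claim fails, there are a net point $w'$ and a set $I$ of $k$ patterns with $|X_Iw'|\le2\rho\sqrt k$. For fixed $w'$ and $I$, the lower tail of the $\chi^2$ distribution bounds the probability of this by $(4\rho)^k$. There are at most $(e\alpha)^k$ sets $I$. The total probability is therefore at most
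\[
(4e\alpha\rho)^k(9\sqrt\alpha/\rho)^N\le\bigl(C\alpha^{13/8}\rho^{1/8}\bigr)^N
\]
with an absolute constant $C$. This tends to zero if $C_0$ is large.

We may now enlarge $I(w)$ in (\ref{Aup}) to a set of exactly $k$ vectors, adding independent Gaussian vectors if $p<k$. For a fixed set $I$ of this size, the Marchenko--Pastur theorem \cite{MP} states that the mean of $N^{-1}\tr(\frac83W_I+\frac1{40})^{-1}$ converges to the positive solution $q$ of
\[
\frac q{40}+\frac{3q}{1+8q/3}=1 .
\]
The left side increases with $q$, and equals $\frac1{20}+\frac{18}{19}<1$ at $q=2$. So $q>2$.

By the Hoffman--Wielandt inequality for singular values, this normalized trace is a $(C/N)$-Lipschitz function of the entries of $X_I$. By (F1) it is at least $2$, except with probability $e^{-cN^2}$. So w.h.p.\ it is at least $2$ for all the $e^{O(N)}$ sets $I$. With $\theta=\gamma^2/40$, (\ref{Aup}) and the monotonicity of eigenvalues give $x_\theta(w)\ge2/\gamma^2$ on all of $S$.

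(b) Put $\Delta=\alpha-\alpha_c$. By (\ref{xlow}) we can take $x=c/\Delta<x_*$. Suppose that $\Gamma_x(h,\zeta)=0$. Then $h$ minimizes (\ref{F}) for $t=h+xV'(h,\zeta)$. Comparing with the values of (\ref{F}) at the points $t$ and $h_\zeta$ gives
\begin{equation}\label{contact}
|V'(h,\zeta)|\le\sqrt{2B/x},\qquad V(h,\zeta)\le\frac{(h-h_\zeta)^2}{2x}+(h-h_\zeta)V'(h,\zeta).
\end{equation}
As $Z$ is a compact subset of $(-1,1)$, there is $R$, independent of $\alpha$, such that $|h_\zeta|\le R/2$ on $Z$, and such that $V\ge c$ and $|(h-h_\zeta)V'|\le V/2$ for $|h|\ge R$.

If $|h|\ge R$, the second inequality in (\ref{contact}) gives $|h|\ge c\sqrt x$. If $|h|\le R$, then $|V'|\ge c|h-h_\zeta|$, and the first inequality gives $|h-h_\zeta|\le C/\sqrt x$. Hence, for suitable $c$ and $C$, the function $\Gamma_x$ is positive on the compact set
\[
\{(h,\zeta)\in\RR\times Z:\ |h-h_\zeta|\ge C\sqrt\Delta,\ |h|\le c/\sqrt\Delta\}.
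\]
Being lower semicontinuous, it is bounded below there by a positive constant. Theorem \ref{T1}(a) now gives (\ref{dich}).

By Theorem \ref{T1}(b), a positive fraction of the patterns is of the second type. Since $\sum_\mu(h^\mu)^2\le CN$, at most $C\Delta N$ patterns are of that type, and all the others are of the first. \qed

\end{document}
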